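# Learning Equilibrium Play with Transmitted Averages in Stochastic Parallel Gaussian Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Lok proposed that the users of a fading parallel interference channel learn the Nash equilibrium by projected stochastic gradient steps and, to gain speed, transmit the running average of their iterates. However, a receiver can only measure the powers that are transmitted. In this paper we analyze the closed loop in which the gradient is observed at the average. For strongly monotone games and step sizes $an^{-\gamma}$ with $0<\gamma<1$, we prove that the transmitted powers converge almost surely. Under strict complementarity their error is $O(n^{-\min\{\gamma,(1-\gamma)/2\}})$, with a logarithmic factor at $\gamma=1/3$. If moreover the fading is nondegenerate and the reduced Jacobian has a nonreal eigenvalue, then the internal iterates never converge, and the bound is attained for $\gamma>1/3$. In such networks, averaging with $\gamma>1/2$ is polynomially slower than no averaging. A three-user network with arbitrarily weak interference attains the exponent for every $\gamma$, so its best exponent is $1/3$ instead of $1/2$.

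## I. Introduction

Power control in parallel Gaussian interference channels is commonly modeled as a game in which each communication pair treats interference as noise and maximizes its own rate [2]. For fixed channels with weak interference, iterative water-filling and gradient projection reach the Nash equilibrium (NE) [2], [3].

Lin and Lok [1] considered random gains of unknown distribution. In their algorithm SDLA-I, each receiver reports the fraction of the received energy that comes from its own transmitter. Dividing by the transmit power gives a stochastic gradient, which drives a projected step. Their second algorithm, SDLA-II, also forms the running average of the iterates. The aim is the $n^{-1/2}$ error that Polyak and Juditsky [4] obtain for step sizes $an^{-\gamma}$ with $1/2<\gamma<1$. Since an accurate power vector is useful only when it is used, [1] recommends transmitting the average.

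This recommendation changes the recursion. The theory in [4] needs gradients at the unaveraged iterate, whereas the receivers now observe the average. We therefore ask: *does the network still learn the NE when the average is both transmitted and measured, and how fast?*

In this paper we answer this question for strongly monotone games, which include those satisfying the channel condition of [1]. The transmitted powers converge for every $0<\gamma<1$ (Theorem 1). Under strict complementarity, the error exponent is at least $\min\{\gamma,(1-\gamma)/2\}$ (Theorem 2). When the fading is also nondegenerate, we prove three lower bounds.

- If the reduced Jacobian has a nonreal eigenvalue, the internal iterate runs forever into constraints that are slack at the NE. For $1/3<\gamma<1$ the exponent is exactly $(1-\gamma)/2$ (Theorem 3).
- For any spectrum and $1/2<\gamma<1$, the error is not $O(n^{-\gamma/2})$. Thus the gain from averaging is always lost (Theorem 4).
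- If some user has exactly two unsaturated channels and an off-center equilibrium, the exponent for $\gamma\le1/3$ is exactly $\gamma$ (Theorem 5).

All these hypotheses hold in a three-user ring with arbitrarily weak interference. There, convergence itself can fail at $\gamma=0$ and at $\gamma=1$.

Kushner and Yang [5] recognized that averaging is an off-line device, and added a feedback term that pulls the iterate toward its average. Evaluating gradients at the average is a known method in convex minimization [6], [7], but its analysis needs an objective function, which our game generally lacks. Ochoa, Abdelgalil and Poveda [8] showed that arbitrarily small nonconservative terms can destabilize Nesterov's differential equation in a linear, unconstrained, deterministic setting. The same local mechanism operates here. We show that the power constraints turn it into slow convergence, and we determine the rate.

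Our upper bounds are closest to results on the Frank–Wolfe method for variational inequalities. Hough [10] proved its convergence for smooth monotone operators, and Harks [11], [12] obtained rates on polytopes, allowing oracle errors. We use the gap function argument of Hofbauer and Sandholm [9], Zinkevich's regret inequality [13], and fluid limits in the manner of Dai [14]. Our main lower bound needs a recurrent, quantitative form of the escape from unstable points studied in [15], [16]. To our knowledge, the rate of the closed loop in games has not been determined before.

Section II gives the model, and Section III the algorithm and upper bounds. Section IV explains the mechanism behind the lower bounds of Section V. Section VI treats the ring, and Section VII concludes.

## II. System Model and Problem Formulation

### A. System Model

There are $N$ users and $K$ channels. On channel $k$, the power gain from transmitter $l$ to receiver $j$ is $G_{jl}^k\ge0$, and the noise power is $\sigma_j^k>0$. The gain vector $G$ is bounded, and its values $G_n$ in successive slots are i.i.d. User $j$ chooses its powers in
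$$\Phi_j=\Big\{p_j:\ 0\le p_j^k\le\bar p_j^k,\ \sum_kp_j^k\le p_j^{\max}\Big\},$$
where $0<\bar p_j^k<p_j^{\max}<\sum_k\bar p_j^k$. Let $\Phi=\prod_j\Phi_j$, let $D$ be its diameter, and let $\mathcal P_\Phi$ be the Euclidean projection onto it.

### B. Game Theoretical Formulation

User $j$ maximizes
$$\bar R_j(p)=\mathbb E\sum_k\ln\Big(1+\frac{G_{jj}^kp_j^k}{\sigma_j^k+\sum_{l\ne j}G_{jl}^kp_l^k}\Big).$$
The sample gradients and their mean are
$$s_j^k(p|g)=\frac{g_{jj}^k}{\sigma_j^k+\sum_lg_{jl}^kp_l^k},\qquad \bar s(p)=\mathbb E\,s(p|G).$$
Near $\Phi$, the field $s$ and its derivatives of each order are bounded uniformly in $g$. Let $B$ bound $\|s\|$. A point $p^*\in\Phi$ is an NE if and only if it maximizes $\langle\bar s(p^*),\cdot\rangle$ on $\Phi$.

**(A1) Strong monotonicity.** For some $\tau>0$, we have $\langle\nabla\bar s(p)z,z\rangle\le-\tau\|z\|^2$ for all $p\in\Phi$ and $z\in\mathbb R^{NK}$.

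The channel condition of [1] is that the matrix $\Gamma$ with unit diagonal and
$$\Gamma_{jl}=-\max_k\frac{G_{jl}^k}{G_{ll}^k}\cdot\frac{\sigma_l^k+\sum_mG_{lm}^k\bar p_m^k}{\sigma_j^k},\qquad j\ne l,$$
is almost surely positive definite. It makes almost every $-s(\cdot|G)$ strongly monotone [1, proof of Lemma 2]. Taking expectations gives (A1).

Under (A1) there is a unique NE $p^*$. All budgets are tight there, since $\bar s>0$. Define the face
$$F=\arg\max_{z\in\Phi}\langle\bar s(p^*),z\rangle .$$
Let $d(x)=\operatorname{dist}(x,F)$, let $L=\operatorname{span}(F-p^*)$, and let $\Pi$ be the orthogonal projection onto $L$. Then $\Pi\bar s(p^*)=0$, and for some $\kappa>0$,
$$\kappa\,d(x)\le\langle\bar s(p^*),p^*-x\rangle\le B\,d(x),\qquad x\in\Phi. \tag{1}$$
The first inequality holds at the finitely many vertices and extends by convexity of $d$. Put $A=\nabla\bar s(p^*)$. The *reduced Jacobian* is $J=\Pi A|_L$. Its eigenvalues have negative real parts.

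**(A2) Strict complementarity.** The point $p^*$ lies in the relative interior of $F$.

**(A3) Nondegenerate fading.** $L\ne\{0\}$, and $\Pi s(p^*|G)$ has a nonsingular covariance on $L$.

Assumption (A2) allows unused channels and tight masks.

## III. Stochastic Algorithm with Transmitted Averages

### A. Closed-Loop SDLA-II

Write $x_n$ for the internal iterate and $y_n$ for the transmitted powers. The step sizes are $a_n=an^{-\gamma}$ with $a>0$.

> **Algorithm 1: Closed-loop SDLA-II**
>
> **Step 1: Initialization.** Choose $x_1=y_1\in\Phi$ and set $n=1$.
>
> **Step 2: Measurement.** The users transmit $y_n$, and user $j$ obtains $s_j(y_n|G_{n+1})$.
>
> **Step 3: Computation.** Each user computes its own components of
> $$x_{n+1}=\mathcal P_\Phi\big[x_n+a_ns(y_n|G_{n+1})\big],\qquad y_{n+1}=\frac{ny_n+x_{n+1}}{n+1}.$$
> Increase $n$ and return to Step 2.

The quantity in Step 2 is the energy ratio of [1] divided by the power actually transmitted. That power stays positive if it starts positive. Dividing by the internal power would not give a gradient, and would be undefined whenever the projection sets that power to zero. We assume exact measurements, so fading is the only source of randomness.

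We study the error and its time-averaged square,
$$e_n=y_n-p^*,\qquad \mathcal E_n=\frac1n\sum_{i\le n}\|e_i\|^2 .$$
Let $\mathcal F_n=\sigma(G_2,\dots,G_n)$ and $\xi_{n+1}=s(y_n|G_{n+1})-\bar s(y_n)$. Positive constants $c,C$ may change between occurrences. In almost sure statements they may depend on the sample path.

### B. Convergence of Closed-Loop SDLA-II

We first collect three inequalities.

**Lemma 1.** *Let $\gamma\ge0$.*

*(i) For every $z\in\Phi$,*
$$\|x_{i+1}-z\|^2\le\|x_i-z\|^2+2a_i\langle\bar s(y_i)+\xi_{i+1},x_i-z\rangle+B^2a_i^2. \tag{2}$$

*(ii) Let $\zeta_{i+1}$ be uniformly bounded martingale differences. Almost surely, for all large $m$ and all $l<m$,*
$$\Big|\sum_{i=l}^{m-1}\zeta_{i+1}\Big|+\frac1{a_l}\Big|\sum_{i=l}^{m-1}a_i\zeta_{i+1}\Big|\le C\sqrt{(m-l)\ln m}. \tag{3}$$

*(iii) Almost surely, for all large $m$, all $l<m$ and all $z\in\Phi$,*
$$\sum_{i=l}^{m-1}\langle\bar s(y_i),z-x_i\rangle\le C\Big(\frac1{a_m}+a_l(m-l)+\sqrt{(m-l)\ln m}\Big). \tag{4}$$

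*Proof.* See Appendix A. ∎

**Theorem 1.** *Assume (A1) and $0<\gamma<1$. Then $y_n\to p^*$ almost surely.*

*Proof.* See Appendix B. ∎

Fading may push the internal iterate off $F$ infinitely often. The next lemma controls these departures. Set
$$\delta_n=a_n+(na_n)^{-1/2}+(\ln n/n)^{1/3}.$$

**Lemma 2.** *Assume (A1) and $0<\gamma<1$. Almost surely, $d(x_n)$ and $d(y_n)$ are $O(a_n\ln n)$, and $d(y_n)=O(\delta_n)$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *Assume (A1), (A2) and $0<\gamma<1$. Then $\|e_n\|=O(\delta_n)$ almost surely. That is,*
$$\|e_n\|=\begin{cases}O(n^{-\gamma}),&\gamma<1/3,\\ O((\ln n/n)^{1/3}),&\gamma=1/3,\\ O(n^{-(1-\gamma)/2}),&\gamma>1/3.\end{cases}$$

*Proof.* See Appendix D. ∎

## IV. Continuous Time Approximation

Call a time $m$ a *hit* if some constraint of $\Phi$ that is slack at $p^*$ is tight at $x_m$. At a hit, some internal power equals zero or its mask although the equilibrium power does not. Hence there is $r_0>0$ such that $\|x_m-p^*\|\ge r_0$ at every hit.

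Under (A2), the constraints tight at $p^*$ are tight on all of $F$, so their normals are orthogonal to $L$. The optimality conditions for the projection then give
$$\Pi(x_{m+1}-x_m)=a_m\Pi s(y_m|G_{m+1})\quad\text{if $m+1$ is not a hit.} \tag{5}$$
Define $h_n=\sqrt{a_n/n}$, so that $nh_n=\sqrt{na_n}$.

The following picture is only motivation. Between hits, the variables $u=\Pi(x_n-p^*)$ and $v=nh_n\Pi e_n$ approximately follow
$$\dot u=Jv,\qquad\dot v=u,$$
with time step $h_n$. This system has no damping. Its eigenvalues are $\pm\sqrt\lambda$, where $\lambda$ runs over the eigenvalues of $J$. A negative $\lambda$ gives an oscillation, and a nonreal $\lambda$ gives a growing one. The constraints stop the growth when $u$ and $v$ are of order one, that is, when $e_n$ is of order $(na_n)^{-1/2}$.

## V. Limits of Learning NE with Averaging

We show first that hits are frequent, and then that each hit is visible in the transmitted powers.

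**Lemma 3.** *Assume (A1)–(A3) and $0<\gamma<1$, and let $J$ have a nonreal eigenvalue. Almost surely, for all large $n$, the interval $[n,2n]$ contains at least $cnh_n/\ln n$ hits at mutual distances at least $1/h_n$.*

*Proof.* See Appendix E. ∎

**Lemma 4.** *Assume (A1), (A2) and $1/3<\gamma<1$. Almost surely, for all large $n$ and every hit $m\in[n,2n]$, at least $c/h_n$ indices $i\in[m,m+1/h_n)$ satisfy $\|e_i\|\ge c(na_n)^{-1/2}$.*

*Proof.* See Appendix F. ∎

**Theorem 3.** *Assume (A1)–(A3), and let $J$ have a nonreal eigenvalue. The following hold almost surely.*

*(i) If $0<\gamma<1$, there are infinitely many hits, and $x_n$ does not converge.*

*(ii) If $1/3<\gamma<1$, then*
$$0<\limsup_{n\to\infty}n^{(1-\gamma)/2}\|e_n\|<\infty,$$
*and $c\,n^{-(1-\gamma)}/\ln n\le\mathcal E_n\le C\,n^{-(1-\gamma)}$ for all large $n$.*

*Proof.* By Theorem 1, the only possible limit of $x_n$ is $p^*$, so Lemma 3 gives (i). The upper bounds in (ii) follow from Theorem 2. By Lemmas 3 and 4, at least $cn/\ln n$ indices in $[n,3n]$ satisfy $\|e_i\|\ge c(na_n)^{-1/2}$. This gives both lower bounds. ∎

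**Remark 1.** The mean squared error $\mu_n$ of SDLA-I satisfies $\mu_{n+1}\le(1-2\tau a_n)\mu_n+B^2a_n^2$, and hence is $O(n^{-\gamma})$ for $0<\gamma<1$. Under the hypotheses of Theorem 3, transmitting the average replaces the exponent $\gamma$ by $1-\gamma$ when $\gamma>1/3$. This is a polynomial loss throughout the range $1/2<\gamma<1$ used for averaging.

A real spectrum does not restore the rate $n^{-1/2}$.

**Theorem 4.** *Assume (A1)–(A3) and $1/2<\gamma<1$. Then $\limsup_n n^{\gamma/2}\|e_n\|=\infty$ almost surely.*

*Proof.* See Appendix G. ∎

Theorem 3 suggests taking $\gamma$ small. The obstacle is then a bias caused by the fading. Call channel $k$ *unsaturated* for user $j$ if $0<p_j^{*k}<\bar p_j^k$. If user $j$ has exactly two such channels, then under (A2) its factor $F_j$ of the product face $F$ is a segment.

**Theorem 5.** *Assume (A1)–(A3) and $0<\gamma\le1/3$. Suppose that some user $j$ has exactly two unsaturated channels, and that $p_j^*$ is not the midpoint of $F_j$. Then, almost surely, $\mathcal E_n\ge c\,n^{-2\gamma}$ for all large $n$.*

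*Proof.* See Appendix H. ∎

**Remark 2.** Beyond their stated assumptions, Theorems 1–4 use only that $\Phi$ is a polytope and that the sample fields are i.i.d. and uniformly smooth. They therefore hold for other stochastic variational inequalities with these properties.

## VI. A Three-User Example

Take $N=3$, $K=2$, budgets $1$, masks $3/4$, and noise powers $\sigma_j^1=1$ and $\sigma_j^2=5/4$. The six direct gains are independent and uniform on $[1,2]$. Let $G_{j,j+1}^k=\varepsilon$, with user indices modulo $3$, and let the other cross gains vanish.

**Proposition 1.** *For every $0<\varepsilon\le1/3$, this network has $\Gamma\succ0$ almost surely and satisfies (A1)–(A3). Moreover:*

*(i) For every $0<\gamma<1$ and $a>0$, almost surely,*
$$\lim_{n\to\infty}\frac{\ln\sqrt{\mathcal E_n}}{\ln n}=-\min\Big\{\gamma,\frac{1-\gamma}2\Big\}.$$

*(ii) Suppose all users start at full power. Then $\mathbb P(y_n\to p^*)=0$ if $\gamma=0$ and $a$ is sufficiently small, or if $\gamma=1$ and $a$ is sufficiently large.*

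*Proof.* See Appendix I. ∎

The exponent in (i) does not depend on $\varepsilon$, although the constants may. The network simulated in [1] is symmetric under permutations of users and of channels. Its Jacobian at the uniform equilibrium is symmetric, so the instability of Theorem 3 is absent there.

## VII. Conclusion

In a strongly monotone power control game, transmitting and measuring the average preserves convergence for $0<\gamma<1$. Under our nondegeneracy assumptions, it loses the acceleration for which averaging was introduced. The worst-case error exponent is exactly $\min\{\gamma,(1-\gamma)/2\}$, which never exceeds $1/3$. We have not determined the exact rate for real spectra or the logarithmic factors in $\mathcal E_n$. The bias bound is proved only when some user has two unsaturated channels.

## Appendix A: Proof of Lemma 1

Part (i) follows from nonexpansiveness of the projection.

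For (ii), take $C$ large. Azuma's inequality bounds the failure probability of (3) by $O(m^{-3})$ for each pair $l<m$. Sum over the pairs and apply the Borel–Cantelli lemma.

For (iii), divide (2) by $2a_i$ and sum. Since $1/a_i$ is nondecreasing, the distance terms contribute at most $D^2/(2a_m)$. Apply (3) to $\langle\xi_{i+1},x_i\rangle$ and to each coordinate of $\xi_{i+1}$. This bounds the noise term simultaneously for all $z$. ∎

## Appendix B: Proof of Theorem 1

We use an *envelope rule*. Suppose $f(t)=\max_z\varphi(t,z)$, the maximum at $t$ is attained at $z_t$, and both $f$ and $\varphi(\cdot,z_t)$ are differentiable at $t$. Then their derivatives at $t$ agree, because their difference has a minimum there.

Let $V(y)=\max_{z\in\Phi}\langle\bar s(y),z-y\rangle$. This function is Lipschitz. Taking $z=p^*$ and using (A1) gives $V(y)\ge\tau\|y-p^*\|^2$.

Fix a path on which (4) holds, a number $\theta\in(0,1)$, and a subsequence along which $V(y_n)$ tends to its upper limit. For $t\in[\theta,1]$ put
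$$Y_n(t)=y_{\lceil nt\rceil},\qquad X_n(t)=x_{\lceil nt\rceil}.$$
We have $\|y_{i+1}-y_i\|\le D/i$. Along a further subsequence, therefore, $Y_n$ converges uniformly to a Lipschitz curve $Y$, and $X_n$ converges weakly in the square-integrable functions to a $\Phi$-valued $X$. From $iy_i=\sum_{l\le i}x_l$ we get $t\dot Y=X-Y$ almost everywhere.

Divide (4) by $n$. Since $a_n\to0$ and $na_n\to\infty$, the limit is
$$\int_I\langle\bar s(Y),z-X\rangle\,dt\le0$$
for every interval $I\subset[\theta,1]$ and every vertex $z$ of $\Phi$. Thus $X(t)$ attains the maximum defining $V(Y(t))$ for almost every $t$. The envelope rule and (A1) give
$$\frac{d}{dt}V(Y)=\langle\nabla\bar s(Y)\dot Y,X-Y\rangle-\langle\bar s(Y),\dot Y\rangle\le-\frac{V(Y)}t .$$
Hence $\limsup_nV(y_n)=V(Y(1))\le\theta\max_\Phi V$. Let $\theta\to0$. ∎

## Appendix C: Proof of Lemma 2

Let $z_i$ be the point of $F$ nearest to $x_i$. Put $d_i=d(x_i)$ and $\nu_i=(x_i-z_i)/d_i$, with $\nu_i=0$ if $d_i=0$. By (1) and Theorem 1, we have $\langle\bar s(y_i),x_i-z_i\rangle\le-\kappa d_i/2$ for large $i$. Then (2) gives
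$$d_{i+1}^2\le d_i^2-\kappa a_id_i+2a_id_i\langle\xi_{i+1},\nu_i\rangle+B^2a_i^2. \tag{6}$$
Divide by $a_i$, sum, and use (3):
$$\sum_{i\le n}d_i=O\big(1/a_n+na_n+\sqrt{n\ln n}\big)=O(n\delta_n).$$
Convexity of $d$ gives $d(y_n)\le n^{-1}\sum_{i\le n}d_i=O(\delta_n)$.

Call $i$ *far* if $d_i>2B^2a_i/\kappa$. For large far $i$, (6) and concavity of the square root give
$$d_{i+1}\le d_i-\kappa a_i/4+a_i\langle\xi_{i+1},\nu_i\rangle .$$
If $l\ge n/2$ and all indices in $[l,n)$ are far, it follows that
$$d_n\le d_l-\kappa a_n(n-l)/4+Ca_n\sqrt{(n-l)\ln n}. \tag{7}$$
For $l=\lceil n/2\rceil$ and large $n$, the right side is negative. So there is a last index $l-1\in[n/2,n)$ that is not far, and $d_l\le d_{l-1}+Ba_{l-1}=O(a_n)$. Maximizing (7) over $n-l$ gives $d_n=O(a_n\ln n)$. Averaging gives the same bound for $d(y_n)$. ∎

## Appendix D: Proof of Theorem 2

By (A2), $F$ contains a ball of some radius $r>0$ about $p^*$ in $p^*+L$. Put
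$$t_0=\frac{D\|A\|}{\tau r^2},\qquad n^+=n+\lceil t_0n\|e_n\|\rceil .$$
Fix a path on which the preceding results hold. We claim that for some $M$,
$$n\ge M,\quad\|e_n\|\ge M\delta_n\quad\Longrightarrow\quad\|e_{n^+}\|\le\|e_n\|/4. \tag{8}$$

Suppose not. Along a subsequence, $\rho=\|e_n\|$ then satisfies $\rho\to0$, $\rho/\delta_n\to\infty$ and $\|e_{n^+}\|>\rho/4$. For $0\le t\le t_0$ put
$$i(t)=n+\lceil tn\rho\rceil,\qquad W_n(t)=e_{i(t)}/\rho,\qquad X_n(t)=x_{i(t)}.$$
We have $ie_i=ne_n+\sum_{l=n+1}^i(x_l-p^*)$ and $n^+/n\to1$. After passing to a subsequence, $W_n\to W$ uniformly and $X_n\to X$ weakly, with
$$\dot W=X-p^*,\qquad\|W(0)\|=1,\qquad\|W(t_0)\|\ge1/4 .$$
Lemma 2 gives $W(0)\in L$.

On subintervals of $[n,n^+]$, the right side of (4) is
$$O\big(1/a_n+a_nn\rho+\sqrt{n\rho\ln n}\big)=o(n\rho^2),$$
because $\rho$ dominates each of the three terms of $\delta_n$. For $z\in F$, Taylor's formula and (1) give
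$$\langle\bar s(y_i),z-x_i\rangle\ge\kappa\,d(x_i)+\langle Ae_i,z-x_i\rangle-C\rho^2 .$$
Sum this inequality. Dividing by $n\rho$ shows that $\int d(X_n)\,dt\to0$. Hence $X\in F$ almost everywhere, and $W$ stays in $L$. Dropping the term $\kappa d(x_i)$ and dividing by $n\rho^2$ shows that $\int_I\langle JW,z-X\rangle\,dt\le0$ on every subinterval $I$.

Consequently $X(t)$ attains, for almost every $t$, the maximum in
$$H(t)=\max_{z\in F}\langle JW(t),z-p^*\rangle\ge r\|JW(t)\|\ge r\tau\|W(t)\| .$$
Where $W\ne0$, this forces $\|X-p^*\|\ge r$. By the envelope rule,
$$\dot H=\langle J(X-p^*),X-p^*\rangle$$
almost everywhere. Thus $H$ is nonincreasing, and it decreases at rate at least $\tau r^2$ while positive. Since $H(0)\le D\|A\|$, we obtain $W(t_0)=0$. This contradiction proves (8).

Now let $q_n=\|e_n\|/\delta_n$, with $n$ large. If $q_n\ge M$, then $q_{n^+}\le q_n/2$, and $q_i\le2(1+Dt_0)q_n$ for $n\le i\le n^+$. If $q_n<M$, then $q_{n+1}\le M+1$, since $\|y_{n+1}-y_n\|=o(\delta_n)$. Move from $n$ to $n^+$ in the first case and to $n+1$ in the second. Repeating this shows that $(q_n)$ is bounded. ∎

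## Appendix E: Proof of Lemma 3

We compare two runs whose gains differ only in a short initial block, and show that they are unlikely both to avoid hits.

**Step 1: Quiet windows.** Define $\mathcal M(u,v)=(Jv,u)$ on $L\times L$. It has an eigenvalue with positive real part. Split $L\times L=E^+\oplus E^-$ into the invariant subspaces for eigenvalues with positive and with nonpositive real parts. Superscripts $\pm$ denote the corresponding components.

Choose $\alpha>0$ and an inner product, with norm $|\cdot|$, in which $E^+\perp E^-$ and
$$(\mathcal Mw,w)\ge3\alpha|w|^2\ \text{ on }E^+,\qquad(\mathcal Mw,w)\le\alpha|w|^2\ \text{ on }E^- . \tag{9}$$
The linear map $z\mapsto(z,0)^+$ is nonzero. Otherwise $E^-$ would contain both $L\times\{0\}$ and its image $\{0\}\times L$.

Write $h=h_n$ and $J_m=\Pi\nabla s(p^*|G_m)|_L$, and set
$$b=\lceil n^{1/4}\rceil,\qquad T=T(n)=b+b\Big\lceil\frac{2\ln n}{\alpha hb}\Big\rceil .$$
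Then $hb^2\to0$, $nh\to\infty$, $T\asymp(\ln n)/h$ and $T/n\to0$. Divide the $T$ steps after $n$ into blocks of length $b$. Let $Q_n$ be the event that:

- (a) the window $[n,n+T]$ contains no hit;
- (b) throughout the window, $\|e_m\|\le1/\ln n$ and $d(x_m)\le a_n\ln^2n$;
- (c) on each block, the average of $J_{m+1}$ is within $1/\ln n$ of $J$.

By Theorem 2, Lemma 2 and (3), conditions (b) and (c) hold almost surely for all large $n$. We shall prove that, beyond a deterministic index,
$$\mathbb P(Q_n\mid\mathcal F_n)\le1/2. \tag{10}$$

Fix a state $(x_n,y_n)$ compatible with (b). All estimates in Steps 2 and 3 are uniform in this state and have deterministic constants. Start a second, primed run from the same state. It uses independent gains in the first block and the same gains afterwards. Given the common gains, the events $Q_n$ and $Q_n'$ are independent and equally likely. By Jensen's inequality, it suffices to show that $\mathbb P(Q_n\cap Q_n')\le1/4$. Put
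$$\Delta_m=(u_m,v_m)=\big(\Pi(x_m-x_m'),\ nh\,\Pi(y_m-y_m')\big).$$

**Step 2: The first block.** Let
$$Z=\sum_{m=n}^{n+b-1}\Pi\big[s(y_n|G_{m+1})-s(y_n|G_{m+1}')\big].$$
During this block, both averages move by $O(b/n)$, the ratio $a_m/a_n$ is $1+O(b/n)$, and $\|x_m-x_m'\|=O(a_nb)$. On $Q_n\cap Q_n'$, equation (5) therefore gives
$$u_{n+b}=a_n\big(Z+O(b^2/n)\big),\qquad v_{n+b}=O(a_nhb^2).$$
Replacing $y_n$ by $p^*$ changes $Z/\sqrt b$ by $O(1/\ln n)$ in root mean square. By (A3) and the central limit theorem, $Z/\sqrt b$ tends in law to a nondegenerate Gaussian vector on $L$. Its image under $z\mapsto(z,0)^+$ is almost surely nonzero.

Hence there are a constant $M$ and, for large $n$, an event $S$ of probability at least $3/4$ such that, on $S\cap Q_n\cap Q_n'$,
$$|\Delta_m^+|\ge a_n\sqrt b/M,\qquad|\Delta_m^-|\le M^2|\Delta_m^+| \tag{11}$$
holds at $m=n+b$.

**Step 3: Growth.** Work on $S\cap Q_n\cap Q_n'$. We have $y_m-y_m'=m^{-1}\sum_{i=n+1}^m(x_i-x_i')$. By (b), its component orthogonal to $L$ is $O(Ta_n\ln^2n/n)$. Note also that $a_nT/n=O(h\ln n)$. For $m\ge n+b$, equation (5) and Taylor's formula give
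$$u_{m+1}-u_m=h\big(J_{m+1}+o(1)\big)v_m+O(ha_n\ln^3n).$$
The averaging step gives exactly
$$v_{m+1}-v_m=\frac{nh\,u_{m+1}-v_m}{m+1}.$$
Within a block starting at $m$, the vector $\Delta$ thus changes by $O(hb)(|\Delta_m|+a_n\ln^3n)$. Sum over the block, using (c) and $1/n=o(h)$:
$$\Delta_{m+b}=(I+hb\mathcal M)\Delta_m+o(hb)|\Delta_m|+O(hb\,a_n\ln^3n).$$
If (11) holds at $m$, both error terms are $o(hb)|\Delta_m^+|$. For large $n$, (9) then gives
$$|\Delta_{m+b}^+|\ge(1+2\alpha hb)|\Delta_m^+|,\qquad|\Delta_{m+b}^-|\le M^2(1+2\alpha hb)|\Delta_m^+| .$$
So (11) propagates from block to block, and
$$|\Delta_{n+T}^+|\ge e^{\alpha h(T-b)}a_n/M\ge n^2a_n/M\ge an/M .$$
However, boundedness of $\Phi$ gives $|\Delta_{n+T}|=O(nh)=O(\sqrt n)$. Therefore $S\cap Q_n\cap Q_n'$ is empty for large $n$, which proves (10).

**Step 4: Counting.** Starting at $n$, lay consecutive windows $[m,m+T(m)]$ inside $[n,2n]$. Their number is $n_w\asymp nh_n/\ln n$. By (10) and Azuma's inequality, the probability that $Q_m$ occurs for more than $3n_w/4$ of them is at most $e^{-n_w/32}$. This bound is summable in $n$.

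Almost surely, then, for all large $n$, at least $n_w/4$ of the windows contain a hit. Choose a hit from every second such window. The chosen hits are separated by a whole window, whose length exceeds $1/h_n$. ∎

## Appendix F: Proof of Lemma 4

Write $h=h_n$ and $t=\lfloor\theta/h\rfloor$, with $\theta\in(0,1)$ to be chosen. Since $\gamma>1/3$, we have $a_n\ln n=o(1/(nh))$ and $a_n^2\ln n/h\to0$. For $m\le l\le m+t$, inequality (1), Lemma 2 and Theorem 2 give
$$\langle\bar s(y_l),x_l-x_m\rangle\le B\,d(x_m)+C\|e_l\|\le C/(nh).$$
Sum (2) with $z=x_m$, and bound the noise uniformly in $z$ as in Appendix A. For $m\le i\le m+t$,
$$\|x_i-x_m\|^2\le C\big(ht+a_n\sqrt{t\ln n}+a_n^2t\big)\le C\theta+o(1).$$
Here $C$ does not depend on $\theta$. Choose $\theta$ so that the bound is eventually at most $r_0^2/4$.

Let $\nu$ be the unit vector along $x_m-p^*$, and put $w_i=i\langle\nu,e_i\rangle$. On $[m,m+t]$,
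$$w_i-w_{i-1}=\langle\nu,x_i-p^*\rangle\ge r_0/2 .$$
So at most $t/2+1$ of these indices have $|w_i|<r_0t/8$. The others satisfy $\|e_i\|\ge r_0t/(24n)\ge c/(nh)$. ∎

## Appendix G: Proof of Theorem 4

We have $\sqrt{a_n}=o((na_n)^{-1/2})$, so Theorem 3 covers the case of a nonreal eigenvalue. Otherwise choose a nonzero $\ell\in L$ with $J^\top\ell=-\omega^2\ell$ and $\omega>0$.

Work on the event that $\|e_n\|=O(\sqrt{a_n})$. By Lemma 4, there are almost surely only finitely many hits on this event. Put
$$w_i=i\langle\ell,e_i\rangle,\qquad\Omega(t)=\omega\sqrt a\,t^{-(1+\gamma)/2},$$
$$\zeta_{i+1}=\langle\ell,s(p^*|G_{i+1})\rangle,\qquad\zeta_{i+1}'=\langle\ell,\xi_{i+1}\rangle-\zeta_{i+1}.$$
The $\zeta_i$ are i.i.d., bounded and centered, with positive variance by (A3). The $\zeta_{i+1}'$ are martingale differences bounded by a deterministic multiple of $\|e_i\|$. Also,
$$\langle\ell,\bar s(y_i)\rangle=-\omega^2w_i/i+O\big(\|e_i\|^2+d(y_i)\big).$$
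By (5) and Lemma 2, for large $i$,
$$w_{i+1}-2w_i+w_{i-1}+\Omega(i)^2w_i=a_i\zeta_{i+1}+a_i\zeta_{i+1}'+O(a_i^2\ln i). \tag{12}$$

Fix a nonzero smooth function $\chi$ with compact support in $(1,2)$, and define
$$\phi_n(t)=\chi(t/n)\exp\Big(\sqrt{-1}\int_n^t\Omega\Big).$$
Differentiation gives $\phi_n''+\Omega^2\phi_n=O(h_n/n)$. The second difference of $\phi_n$ differs from $\phi_n''$ by $O(h_n^3)=O(h_n/n)$.

Multiply (12) by $\phi_n(i)$ and sum by parts twice. Since $w_i=O(n\sqrt{a_n})$ on $[n,2n]$, the left side is $O(h_nn\sqrt{a_n})=O(a_n\sqrt n)$. The last term on the right contributes $O(na_n^2\ln n)=o(a_n\sqrt n)$.

In the sum containing $\zeta_{i+1}'$, insert the indicator of $\|e_i\|\le i^{-1/4}$, which eventually equals one on our event. Azuma's inequality and the Borel–Cantelli lemma bound this sum by $O(a_nn^{1/4}\sqrt{\ln n})$. Hence
$$S_n=\frac1{a_n\sqrt n}\sum_i\phi_n(i)a_i\zeta_{i+1}$$
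is almost surely bounded on our event.

On the other hand, the variables $S_{2^m}$ are independent. Their summands are independent and $O(2^{-m/2})$, and $\mathbb E|S_{2^m}|^2$ has a positive limit. Apply the central limit theorem to whichever of the real and imaginary parts has the larger variance. It gives $\liminf_m\mathbb P(|S_{2^m}|>M)>0$ for every $M$. By the second Borel–Cantelli lemma, $(S_n)$ is almost surely unbounded. Our event therefore has probability zero. ∎

## Appendix H: Proof of Theorem 5

Label the two unsaturated channels $1$ and $2$. Put $q(x)=x_j^1-x_j^2$, and write $q(F)=[q_-,q_+]$. After exchanging the labels if necessary, we can choose $\beta$ with
$$q(p^*)<\beta<(q_-+q_+)/2 .$$
Since $\int_{q_-}^{q_+}(q-\beta)\,dq>0$, there is a cubic $\psi$ with
$$\psi''(q)=q-\beta,\qquad\psi'(q_-)<0<\psi'(q_+).$$

Let $q_i=q(x_i)$ and $\eta_{i+1}=q(s(y_i|G_{i+1}))$. In the optimality conditions for the projection, only the bounds on these two channels affect $q$. The projection can decrease $q$ only if $x_j^1=\bar p_j^1$ or $x_j^2=0$ at the new point. On $F$, either equality forces $q=q_+$. By compactness, either equality forces $q$ to be near $q_+$ at points of $\Phi$ near $F$.

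In the same way, at points near $F$ the projection can increase $q$ only near $q_-$. The correction has size $O(a_i)$, and in both cases it decreases $\psi$. So whenever $a_i$ and $d(x_{i+1})$ are below a fixed threshold,
$$\psi(q_{i+1})\le\psi(q_i+a_i\eta_{i+1})\le\psi(q_i)+a_i\psi'(q_i)\eta_{i+1}+\tfrac12a_i^2(q_i-\beta)\eta_{i+1}^2+Ca_i^3 . \tag{13}$$
By Lemma 2, this applies to all large $i$.

The vector representing the functional $q$ belongs to $L$. Therefore
$$\mathbb E[\eta_{i+1}|\mathcal F_i]=O(\|e_i\|),\qquad\mathbb E[\eta_{i+1}^2|\mathcal F_i]=v_0+O(\|e_i\|),$$
where $v_0>0$ by (A3).

Divide (13) by $a_i^2$ and sum up to $n$. The differences of $\psi$ contribute $O(a_n^{-2})$. By Azuma's inequality, the martingale terms contribute $O(\sqrt{n\ln n}/a_n)$ almost surely. Both are $o(n)$. Since $\sum_{i\le n}q_i=nq(y_n)$, we obtain
$$\frac{v_0}2\big(\beta-q(y_n)\big)\le\frac C{na_n}\sum_{i\le n}\|e_i\|+\frac Cn\sum_{i\le n}a_i+o(1), \tag{14}$$
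where $C$ is deterministic and independent of $a$.

The left side has a positive limit by Theorem 1. Hence $n^{-1}\sum_{i\le n}\|e_i\|\ge ca_n$ for large $n$. The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix I: Proof of Proposition 1

Each row and each column of $\Gamma$ has one nonzero off-diagonal entry. Its magnitude is at most $\varepsilon(1+\frac34(1+\varepsilon))\le2/3$. Thus $\Gamma\succ0$, and (A1) holds.

Let $U$ be uniform on $[1,2]$. The function
$$t\mapsto\mathbb E\frac U{1+(U+\varepsilon)t}-\mathbb E\frac U{5/4+(U+\varepsilon)(1-t)}$$
is positive at $1/2$ and negative at $3/4$. A zero $t^*\in(1/2,3/4)$ gives the NE $p_j^*=(t^*,1-t^*)$. Hence $F$ is the full-power face and (A2) holds. Also, $p_j^*$ differs from the midpoint $(1/2,1/2)$ of $F_j$.

The three variables $s_j^1(p^*|G)-s_j^2(p^*|G)$ are independent and nonconstant, which gives (A3). In the natural basis of $L$, we have $J=-c_0I-c_1R$, where $c_0,c_1>0$ and $R$ is the cyclic shift of order three. So $J$ has nonreal eigenvalues. Theorems 2, 3 and 5 now give (i).

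For (ii), note that full power is preserved. If a budget were slack after an update, its multiplier would vanish. Since $s\ge0$, no power of that user would then have decreased, which is a contradiction. Thus $x_n,y_n\in F$ for all $n$.

Let $\gamma=0$ and let $a$ be small. Then (13) holds at every step, and the derivation of (14) is unchanged. On the event $y_n\to p^*$, it yields $v_0(\beta-q(p^*))/2\le Ca$. This is false for sufficiently small $a$.

For $\gamma=1$ we use the following case of the theorem of Brandière and Duflo [16]. Consider an adapted recursion
$$Z_{n+1}=Z_n+n^{-1}\big(\Psi(Z_n)+\epsilon_{n+1}+r_{n+1}\big),$$
where the $\epsilon_n$ are bounded martingale differences. Suppose that $\Psi$ is smooth near $0$ and that $0$ is a hyperbolic zero of $\Psi$ with a nontrivial unstable subspace. Suppose also that, on the event $Z_n\to0$,
$$\sum_n\|r_n\|^2<\infty,\qquad\liminf_n\mathbb E\big[\|\epsilon_{n+1}^+\|\,\big|\,\mathcal F_n\big]>0,$$
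where $\epsilon^+$ is the unstable component. Then $\mathbb P(Z_n\to0)=0$.

We have $x_{n+1}-x_n=O(1/n)$. By Hardy's Tauberian theorem, a sequence with such increments converges whenever its averages do. So $y_n\to p^*$ implies $x_n\to p^*$, and the hits eventually stop. On this event, $Z_n=(x_n-p^*,e_n)\in L\times L$ satisfies the recursion above with
$$\Psi(u,v)=\big(a\Pi\bar s(p^*+v),\,u-v\big),\qquad\epsilon_{n+1}=(a\Pi\xi_{n+1},0),\qquad r_{n+1}=O(1/n).$$

The eigenvalues $z$ of $\nabla\Psi(0)$ solve $z^2+z=a\lambda$, with $\lambda$ an eigenvalue of $J$. For large $a$, the real $\lambda$ gives two roots with real part $-1/2$. Each nonreal $\lambda$ gives one root in each open half-plane. No proper invariant subspace of $\nabla\Psi(0)$ contains $L\times\{0\}$, so (A3) gives the condition on $\epsilon^+$. Hence $\mathbb P(y_n\to p^*)=0$. ∎
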